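# Quantum Recommendation Systems in a Stream: An Exponential Memory Advantage at Constant Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recommendation problem of Kerenidis and Prakash, the tastes of $m$ users for $n$ products form a hidden 0–1 matrix within relative Frobenius distance $\epsilon$ of rank $k$. The task is to name a product that a given user likes. Tang showed that their quantum algorithm gives no exponential speedup.

In this work, we prove an unconditional exponential advantage in *memory*, in a one-pass model. The algorithm first reads the user's own ratings of a random constant fraction of the products, and then $N$ independent uniformly random ratings by other users. It must output a product that the user likes and has not rated. Let $m=n$, let $k$ and $\epsilon$ be constant, and let all users like roughly the same constant fraction of the products. We give a quantum algorithm with $O(\log n)$ qubits and no quantum random access memory that needs $N=O(n)$ ratings and succeeds for a random user with probability $1-O(\epsilon^2)$. For every fixed $\delta>0$, a classical algorithm needs $\widetilde\Omega(n/\sqrt N)$ bits to reach probability $3/4+\delta$ at rank three, or probability $\delta$ at rank $O(\delta^{-2})$. This bound is tight up to logarithmic factors for $n^{1+\Omega(1)}\le N\le n^2$.

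## 1 Introduction

A platform with $m$ users and $n$ products learns about its users one rating at a time. From these fragments it has to find, for a particular user, a product that she has not tried and would enjoy. Kerenidis and Prakash [KP17] gave a quantum algorithm for recommendations with running time polylogarithmic in $m$ and $n$. Its input and output were classical, and it became a leading candidate for an exponential quantum advantage in machine learning.

Tang [Tan19] then found a classical algorithm that is only polynomially slower, and her method was extended to a wide range of low-rank problems [CGL+20, BT24]. We ask whether the recommendation problem nevertheless admits an exponential quantum advantage at constant rank. We first look at the assumptions behind these algorithms.

**The low-rank assumption.** Other people's ratings are informative because tastes are governed by few factors. Formally, the preference matrix is close to a matrix of small rank $k$. Dequantization relies on the same property, since the row space of such a matrix can be approximated from a small random submatrix.

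**Recommendations from few ratings.** The polylogarithmic running time in [KP17] also requires that a constant fraction of all $mn$ entries has been observed. This is what ensures that a small submatrix contains data. A rank-$k$ matrix has only about $k(m+n)$ degrees of freedom, however. When the number of ratings is of that order, a small random submatrix is empty. We keep the constant observation rate for the one user being served and drop it for everyone else.

**Computational resources and performance.** The earlier algorithms store all ratings in a data structure, which the quantum algorithm queries in superposition. Here each rating is seen once, and every bit or qubit that the algorithm keeps is counted. Performance is the probability of recommending a new product that the user likes. A classical competitor may use any method and does not have to reproduce the output distribution of the quantum algorithm.

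### 1.1 Our results

**Our model.** The hidden matrix $T$ is Boolean, satisfies $\|T-T_k\|_F\le\epsilon\|T\|_F$, and has between $L/2$ and $2L$ ones in each row. The algorithm first reads the *history* of a random user, which contains each of her entries with probability $p\le1/2$. It then reads $N$ independent uniformly random entries from the other rows.

**A quantum algorithm in logarithmic space.** Let $D=\Theta(k/(\epsilon^4p))$ and suppose that $m,L\ge D$. Our algorithm succeeds with probability $1-O(\epsilon^2)$ once the stream contains $\Theta(D(m+n))$ positive ratings in expectation. It uses $O(p^{-1}\log(1/\epsilon)\log mn)$ qubits (Theorem 6.1). No spectral gap, incoherence or bound on the condition number is assumed.

The algorithm holds the history as a superposition over products. Whenever it reads that user $u$ likes product $j$, it applies a small rotation between $|u\rangle$ and $|j\rangle$ and discards the rating. Together these rotations approximate evolution under the *complete* matrix $T$, although most entries of $T$ are never seen. This evolution lets us approximately project the history onto the top singular vectors of $T$.

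**A classical lower bound.** Consider products with $r$ attributes, each taking $q$ values, and users who each look for one value of one attribute. The rule "someone who liked one of your products also liked this one" finds a good product with probability
$$\rho=\frac1r+\Big(1-\frac1r\Big)\frac1q .$$
For fixed powers of two $r$ and $q$, we prove that exceeding $\rho$ by a constant takes $\widetilde\Omega(\sqrt{mn/N})$ bits, whatever the running time (Theorem 7.1).

The proof follows a convex function of the posterior distribution given the memory. By convexity, forgetting cannot increase this function on average. A new rating barely increases it, unless the memory already carries information about both the user and the product involved.

**The separation.** Take $m=n$, with constant rank, density, accuracy and $p$. With $N=\Theta(n)$ ratings, $O(\log n)$ qubits suffice while $\Omega(\sqrt n/\log^2n)$ classical bits are necessary (Corollary 7.4). This already holds at rank three, with four types of users. The gap remains exponential if the classical algorithm receives $n^{1.99}$ ratings.

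Appendix A matches the lower bound for $N\ge n^{1+\Omega(1)}$. In this model, polylogarithmic classical memory is therefore enough only when $N\ge n^2/\mathrm{polylog}(n)$, which is essentially the sampling rate assumed in [KP17].

The advantage concerns memory, and we claim no speedup in time. The quantum memory grows as $1/p$, so the user being served needs a substantial history. The order also matters: with constant parameters, the advantage disappears if the history comes last (Appendix A).

### 1.2 Comparisons with related work

With sampling and query access to a stored low-rank matrix, quantum speedups for singular value transformation are at most polynomial [Tan19, CGL+20, BT24]. Chakrabarti, Herman, Kim and Ozgul [CHKO26] recently showed that the remaining quartic gap is tight for several sampling tasks. Our theorems are consistent with these results, since we charge for storing the matrix.

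Exponential quantum savings in streaming memory go back to Le Gall [LG06] and Gavinsky et al. [GKK+07]. They are also known for directed cuts [KPV24] and in random streams [BDJ26, Vor26].

The closest work is that of Zhao et al. [ZZN+26]. They apply a small rotation for each random sample and obtain exponential memory advantages for linear systems, classification and dimension reduction. In the same model, [CHKO26, Appendix E] gives a separation for dense well-conditioned $n\times n$ systems using $\widetilde O(n^3)$ samples. These classical lower bounds are nearly linear, and thus larger than ours. Our separation holds for a Boolean matrix of constant rank of which only $O(n)$ of the $n^2$ entries are seen. We know of no published exponential separation for recommendations at constant rank.

Several of our tools are known.

- Simulating a Hamiltonian by randomly chosen terms is Campbell's method [Cam19]; see also [CHKT21]. We use a variance bound suited to two-level terms, together with a linear combination of unitaries [CW12].
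- Recommending by sampling from a projected row is the idea of [KP17].
- Hypercontractivity is used for streaming lower bounds in [GKK+07, KKS15], and posterior distributions are tracked in [Raz17].

The arguments of [GKK+07, KKS15] show that two input distributions are indistinguishable. In our problem a small memory can gain a constant advantage over guessing, and our potential function determines how large that advantage can be.

The paper is organized as follows. Sections 2 and 3 give preliminaries and the model. Section 4 constructs a matrix filter that recovers the new good products, and Section 5 implements it from the stream. Section 6 presents the recommendation algorithm, and Section 7 proves the classical lower bound.

## 2 Preliminaries

### 2.1 Linear algebra

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $T$ has rows $T_i$, which we treat as column vectors. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros so that the right singular vectors $v_1,\dots,v_n$ form a basis. In the expression $T-T_k$, the matrix $T_k$ is the best rank-$k$ approximation. Let
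$$B=\begin{pmatrix}0&T\\T^t&0\end{pmatrix}.$$
This matrix acts on $\mathbb C^{m+n}$, with one coordinate for each user and each product. Vectors in $\mathbb R^n$ are placed on the product coordinates.

We denote the imaginary unit by $\iota$. For Hermitian $A,A'$ we have $\|e^{\iota A}-e^{\iota A'}\|\le\|A-A'\|$.

### 2.2 Quantum information

To *sample from* a vector $z\neq0$ is to output $j$ with probability $|z_j|^2/\|z\|^2$. Measuring the state $z/\|z\|$ does this. Our circuits consist of CNOT and one-qubit gates. A rotation in the plane of two specified basis states of an $\ell$-qubit register takes $\mathrm{poly}(\ell)$ gates and $O(\ell)$ work qubits.

### 2.3 Fourier analysis

The characters of a Boolean cube are the $\pm1$-valued parities of subsets of its bits. We use Bonami's inequality [OD14, Theorem 9.21]: a polynomial $P$ of degree two in independent uniform signs satisfies
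$$(\mathbb E|P|^\Delta)^{1/\Delta}\le(\Delta-1)(\mathbb EP^2)^{1/2}\qquad\text{for all }\Delta\ge2. \tag{1}$$

## 3 A model for streaming recommendation systems

### 3.1 The preference matrix

Product $j$ is *good* for user $i$ if $T_{ij}=1$.

**Definition 3.1.** A matrix $T\in\{0,1\}^{m\times n}$ is *$(k,\epsilon,L)$-admissible* if $\|T-T_k\|_F\le\epsilon\|T\|_F$ and every row has between $L/2$ and $2L$ ones.

These are the low-rank and typical-user assumptions of [KP17], with all users typical.

**Definition 3.2.** A *streaming recommendation algorithm* knows $m,n,k,\epsilon,L,p,N$ and a uniformly random user $i$. It reads the following once, in this order.

1. The *history*: the pairs $(j,T_{ij})$ for $j\in H$, where $H$ contains each product independently with probability $p$.
2. The *stream*: $N$ ratings $(u,j,T_{uj})$. The positions $(u,j)$ are independent of each other and of $H$, and are uniform among the $M=(m-1)n$ pairs with $u\ne i$.

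It *succeeds* if it outputs a product $j\notin H$ with $T_{ij}=1$.

A classical algorithm with $S$ bits has at most $2^S$ states after the history and after each rating of the stream. It may process the history with unlimited memory. Its transitions may depend on the time and on a free random string, and need not be efficiently computable.

### 3.2 Sampling an approximation of the unrated row

Let $h$ be the indicator vector of the good products in $H$. Then $w=T_i-h$ is the indicator vector of the successful outputs. As in [KP17], it is enough to sample from a vector near $w$.

**Lemma 3.3.** A sample from a nonzero $z\in\mathbb C^{m+n}$ is unsuccessful with probability at most $\|z-w\|^2/\|z\|^2$.

*Proof.* The vectors $z$ and $z-w$ agree on every unsuccessful coordinate. ∎

## 4 Matrix filtering

We first find a linear map that takes $h$ close to $w$. In Sections 4–6, $T$ is admissible, $0<\epsilon,p\le1/2$, and
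$$R=\lceil\sqrt k/\epsilon\rceil,\qquad D=\frac{R^2}{\epsilon^2p},\qquad \omega=\frac1{\sqrt{2mL}} .$$
We assume throughout these sections that
$$m\ge D,\qquad L\ge D,\qquad N\ge D(m+n)\,n/L. \tag{2}$$
Note that $\omega\|T\|_F\le1$. Define
$$g(x)=\frac1{2R+1}\sum_{c=-R}^Re^{-\iota cx}=\frac{\sin((2R+1)x/2)}{(2R+1)\sin(x/2)},\qquad G=g(\omega B).$$
For $0<|x|\le1$, the bounds $|\sin(x/2)|\ge|x|/\pi$ and $1-\cos(cx)\le|cx|$ give
$$|g(x)|\le\min\Big\{1,\frac2{R|x|}\Big\},\qquad|1-g(x)|\le R|x|. \tag{3}$$
Since $g$ is even, $G$ preserves the product coordinates, and $Gv_s=g(\omega\sigma_s)v_s$. Thus $I-G$ is a soft projection onto the singular vectors with large singular values.

**Theorem 4.1.** Let $z^\circ=((1-p)I-G)\,h/p$. Averaging over $i$ and $H$,
$$\mathbb E\|z^\circ-w\|^2\le11\epsilon^2L .$$

*Proof.* We have
$$z^\circ-w=(I-G)(h/p-T_i)-GT_i .$$
For fixed $i$, the coordinates of $h/p-T_i$ are independent, with mean zero and variance at most $1/p$. The cross term therefore has mean zero. By (3), the first term has expected squared norm at most
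$$\frac1p\sum_s(1-g(\omega\sigma_s))^2\le\frac{R^2\omega^2\|T\|_F^2}p\le\epsilon^2D\le\epsilon^2L .$$
For the second term, we split the singular values at $k$ and use (3) again:
$$\sum_i\|GT_i\|^2=\sum_s\sigma_s^2\,g(\omega\sigma_s)^2\le\frac{4k}{R^2\omega^2}+\epsilon^2\|T\|_F^2\le10\epsilon^2mL .$$
Dividing by $m$ completes the proof. ∎

The term $-pI$ in the filter cancels the products that the user has already rated. The algorithm can thus avoid them without remembering which they are.

## 5 Quantum projections in logarithmic space

The *index register* has one basis state for each user, one for each product, and an extra state $|0\rangle$.

### 5.1 Loading the history

Let $d=\lceil4pL\rceil$.

**Lemma 5.1.** If $\|h\|^2\le d$, one pass over the history prepares the state $h/\sqrt d+\sqrt{1-\|h\|^2/d}\;|0\rangle$, using the index register and a counter.

*Proof.* Start in $|0\rangle$. When the $a$-th good product $j$ arrives, rotate $|0\rangle$ towards $|j\rangle$ by the angle whose sine is $1/\sqrt{d-a+1}$. By induction, the amplitudes of $|0\rangle$ and $|j\rangle$ before this step are $\sqrt{(d-a+1)/d}$ and $0$. Afterwards they are $\sqrt{(d-a)/d}$ and $1/\sqrt d$. ∎

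### 5.2 Simulating the hidden matrix

To the $t$-th rating $(u,j,T_{uj})$ of the stream we associate the operator
$$Q_t=T_{uj}\big(|u\rangle\langle j|+|j\rangle\langle u|\big).$$
Let $\theta=\omega M/N$, and define
$$U_c=e^{-\iota c\theta Q_N}\cdots e^{-\iota c\theta Q_1},\qquad\widetilde G=\frac1{2R+1}\sum_{c=-R}^RU_c .$$

**Theorem 5.2.** For every user $i$ and every fixed $x\in\mathbb C^{m+n}$,
$$\mathbb E\|(\widetilde G-G)x\|^2\le5\epsilon^2p\,\|x\|^2 .$$

*Proof.* Let $B'$ be obtained from $B$ by setting the ratings of user $i$ to zero. Then $\bar Q:=\mathbb EQ_t=B'/M$.

Put $\nu=(m+n)/M$. The matrix $\bar Q$ is symmetric and nonnegative, with row sums at most $\nu$. The matrix $\mathbb EQ_t^2$ is diagonal, with entries at most $\nu$. Hence
$$\|\bar Q\|\le\min\{1,\nu\},\qquad\|\mathbb EQ_t^2\|\le\nu .$$

Fix $c$ and let $a=c\theta$. Since $Q_t^3=Q_t$,
$$\mathbb Ee^{-\iota aQ_t}=I-\iota\sin(a)\,\bar Q-(1-\cos a)\,\mathbb EQ_t^2 .$$
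Both $|a-\sin a|$ and $1-\cos a$ are at most $a^2/2$, so this matrix is within $a^2\nu$ of $I-\iota a\bar Q$. The latter is within $a^2\|\bar Q\|^2/2\le a^2\nu/2$ of $e^{-\iota a\bar Q}$.

Let $V_c=e^{-\iota Na\bar Q}=e^{-\iota c\omega B'}$. By independence, $\mathbb EU_c$ is the $N$-th power of a contraction, and telescoping gives $\|\mathbb EU_c-V_c\|\le\frac32Na^2\nu$. As $U_c$ and $V_c$ are unitary,
$$\mathbb E\|(U_c-V_c)x\|^2=2\|x\|^2-2\,\mathrm{Re}\langle V_cx,(\mathbb EU_c)x\rangle\le3Na^2\nu\|x\|^2 .$$
By (2),
$$3Na^2\nu\le\frac{3R^2\omega^2M(m+n)}N\le\frac{3R^2n(m+n)}{2LN}\le\frac32\epsilon^2p .$$

It remains to restore the missing row. Since $\|B-B'\|^2=\|T_i\|^2\le2L$,
$$\|V_c-e^{-\iota c\omega B}\|^2\le2R^2\omega^2L=R^2/m\le\epsilon^2p .$$
The two estimates give $\mathbb E\|(U_c-e^{-\iota c\omega B})x\|^2\le5\epsilon^2p\|x\|^2$. The theorem follows by averaging over $c$, since the squared norm is convex. ∎

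A single $Q_t$ can have norm one, but the error depends only on $\nu$, which is $O(1/n)$ for square matrices. This is why linearly many ratings suffice.

## 6 Quantum recommendation systems

The algorithm also uses a *clock register* with basis states $|\bot\rangle,|{-R}\rangle,\dots,|R\rangle$. Let $|\mathrm{unif}\rangle$ be the uniform superposition of the last $2R+1$ of them.

**Algorithm 6.1: Quantum streaming recommendation.** Run $\lceil1280\,p^{-1}\ln(1/\epsilon)\rceil$ copies of the following procedure on the same input. Output the index found by the first copy that accepts.

1. Load the history as in Lemma 5.1. Abort if it has more than $d$ good products.
2. Prepare the clock in the state $(|\bot\rangle+|\mathrm{unif}\rangle)/\sqrt2$.
3. For the $t$-th rating of the stream, apply $e^{-\iota c\theta Q_t}$ to the index register, controlled on the clock value $c$. Do nothing if the clock is $\bot$.
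4. Measure whether the clock is in the state proportional to $(1-p)|\bot\rangle-|\mathrm{unif}\rangle$, and measure the index register. Accept if the first answer is yes and the index is not $0$.

**Theorem 6.1.** Let $T$ be $(k,\epsilon,L)$-admissible, let $0<\epsilon,p\le1/2$, and assume (2). Algorithm 6.1 succeeds with probability $1-O(\epsilon^2)$. It uses $O(p^{-1}\log(1/\epsilon)\log mn)$ qubits, and $p^{-1}\log(1/\epsilon)\,\mathrm{polylog}(mn)$ gates per rating. The implied constants are absolute.

### 6.1 Analysis

**Correctness.** Let $z=((1-p)I-\widetilde G)\,h/p$. The stream is independent of $h$ given $i$, and $\mathbb E\|h/p\|^2\le2L/p$. Theorem 5.2 therefore gives $\mathbb E\|z-z^\circ\|^2\le10\epsilon^2L$. Together with Theorem 4.1,
$$\mathbb E\|z-w\|^2\le42\epsilon^2L. \tag{4}$$

For each $i$, the variable $\|h\|^2$ has mean and variance at most $2pL$. The variable $\|w\|^2$ has mean at least $L/4$ and variance at most $L$. We also have $pL\ge1/\epsilon^2$. By Chebyshev's inequality, and Markov's inequality applied to (4), the three conditions
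$$\|h\|^2\le d,\qquad\|w\|^2\ge L/8,\qquad\|z-w\|^2\le L/32$$
hold with probability $1-O(\epsilon^2)$. Fix an input that satisfies them. Then $\|z\|^2\ge L/32$, and the copies behave independently.

Let $\kappa^2=1+(1-p)^2\le2$. The clock measurement in step 4 leaves the index register acted on by $((1-p)I-\widetilde G)/(\sqrt2\kappa)$. The accepting part of the state is therefore $pz/(\kappa\sqrt{2d})$. Since $d\le5pL$, a copy accepts with probability
$$\frac{p^2\|z\|^2}{2\kappa^2d}\ge\frac p{640}.$$
So some copy accepts except with probability $\epsilon^2$, and its output is a sample from $z$. By Lemma 3.3, this sample is unsuccessful with probability at most $32\|z-w\|^2/L$. By (4), the expectation of this quantity is $O(\epsilon^2)$.

**Memory and running time.** We may ignore all ratings beyond the number required by (2), so counters take $O(\log mn)$ bits. Since $R^2\le D\le n$, each copy uses $O(\log mn)$ qubits. For each rating, step 3 applies one controlled two-level rotation per bit of the clock. The other operations also take $\mathrm{polylog}(mn)$ gates each. This proves Theorem 6.1. ∎

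## 7 Classical recommendation systems

### 7.1 The hard matrices

Let $r,q\ge2$ be fixed powers of two. Give each product $j$ a label $x_j\in[q]^r$ and each user $u$ a label $x_u=(s_u,c_u)\in[r]\times[q]$. All labels are independent and uniform. Set
$$T_{uj}=1\iff x_j(s_u)=c_u .$$
For each attribute, the $q$ possible rows sum to the all-ones vector, so $T$ has rank at most $r(q-1)+1$. Recall that $\rho=1/r+(1-1/r)/q$.

**Theorem 7.1.** Fix $r,q$ as above and $\delta\in(0,1)$. For all $m,n\ge2$, $N\ge1$ and $p$, a classical algorithm with $S$ bits succeeds on this random matrix with probability at most
$$\rho+5\delta+O\!\left(\frac{N\,(S+\log mn)^2\log^4(mn)}{mn}\right).$$

In Sections 7.1–7.3, implied constants depend only on $r,q,\delta$. We may assume $N\le mn$, since otherwise the bound is trivial.

We fix the algorithm's random string, the user $i$, her label $(s^*,c^*)$ and the set $H$, and we let the algorithm depend on all of them. We call the products and the remaining users *vertices*. Their labels form a uniformly random bit string $x$. A character *involves* a vertex if it contains a bit of that vertex's label.

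For a pair $e=(u,j)$, write $T_e=T_{uj}$ and $\phi_e=T_e-1/q$. Averaging $\phi_e$ over either $x_u$ or $x_j$ gives zero. Hence every character in the expansion of $\phi_e$ involves both $u$ and $j$.

### 7.2 Distributions of high entropy

A distribution $\pi$ of $x$ is *$\Delta$-flat* if it is pointwise at most $\exp(\Delta)$ times the uniform distribution. The next lemma combines a form of Chang's lemma [Cha02, IMR14] with the level-two inequality.

**Lemma 7.2.** Let $\pi$ be $\Delta$-flat, with $\Delta\ge2$, and let $\eta>0$.

i. There is a set $W$ of at most $6\Delta/\eta^2$ vertices such that $|\mathbb E_\pi\chi|\le\eta$ for every character $\chi$ that involves at most three vertices, at least one of them outside $W$.

ii. Every real function $f$ with $|f|\le1$ satisfies $\sum_e(\mathbb E_\pi[f\phi_e])^2=O(\Delta^2)$.

*Proof.* (i) Start with $W=\emptyset$. While some character violates the claim, add its vertices to $W$. Let $\chi_1,\dots,\chi_t$ be the characters chosen, with signs adjusted so that $\mathbb E_\pi\chi_a>\eta$. Each involves a vertex that its predecessors do not, so they are independent uniform signs under the uniform distribution. By Jensen's inequality and flatness,
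$$\exp(\eta^2t)\le\mathbb E_\pi\exp\Big(\eta\sum_a\chi_a\Big)\le\exp(\Delta+\eta^2t/2).$$
Thus $t\le2\Delta/\eta^2$, and $|W|\le3t$.

(ii) Let $a_e=\mathbb E_\pi[f\phi_e]$ and $P=\sum_ea_e\phi_e$. Expanding the $\phi_e$ writes $P$ as a combination, with $O(1)$ bounded coefficients, of sums
$$\sum_{u,j}a_{(u,j)}\,\chi(x_u)\chi'(x_j).$$
Here $\chi$ and $\chi'$ are nontrivial characters of a single label. Each such sum has degree two in independent uniform signs. By flatness and (1),
$$\|a\|^2=\mathbb E_\pi[fP]\le(\mathbb E_\pi|P|^\Delta)^{1/\Delta}\le3\,(\mathbb E_{\rm unif}|P|^\Delta)^{1/\Delta}=O(\Delta)\,\|a\|.\qquad∎$$

### 7.3 The potential function

We give a *score* to each user $u\neq i$ and each product $j\notin H$:
$$b_u=\begin{cases}1&\text{if }s_u=s^*,\\1/q&\text{otherwise,}\end{cases}\qquad\qquad b_j=T_{ij}.$$
Each score depends only on the label of its own vertex. Under the uniform distribution, for $y\in\{0,1\}$,
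$$\mathbb E[b_u\mid x_j,\ T_{uj}=y]=\rho,\qquad\mathbb E[b_j\mid x_u,\ T_{uj}=y]\le b_u. \tag{5}$$
The first identity holds for every product $j$, because $T_{uj}$ is independent of $(x_j,s_u)$. The second holds because a user with $s_u\ne s^*$ reveals nothing about $x_j(s^*)$.

Let $\lambda=2\ln(mn)/\delta$. For a distribution $\pi$, put $\beta_v=\mathbb E_\pi b_v$ and
$$Z(\pi)=\exp(\lambda(\rho+4\delta))+\sum_{u\ne i}\exp(\lambda(\beta_u+2\delta))+\sum_{j\notin H}\exp(\lambda\beta_j),\qquad\Phi(\pi)=\frac{\ln Z(\pi)}\lambda .$$
We use three properties of $\Phi$. It is convex in $\pi$, being a log-sum-exp of affine functions. It is at least $\beta_j$ for every $j\notin H$. Finally, its values at any two distributions differ by at most $1$, since scores lie in $[0,1]$.

**Lemma 7.3.** Let $\pi$ be $\Delta$-flat, with $\Delta\ge2$. Draw $x\sim\pi$ and an independent uniform pair $e$, and let $y=T_e(x)$. Let $\pi'$ be $\pi$ conditioned on $T_e=y$. Then
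$$\mathbb E\,\Phi(\pi')\le\Phi(\pi)+(mn)^{-2}+O(\lambda^4\Delta^2/M).$$

*Proof.* Apply Lemma 7.2(i) with $\eta=1/(C\lambda)$, where $C$ is a sufficiently large constant. Both endpoints of $e$ lie in $W$ with probability at most $|W|^2/M=O(\lambda^4\Delta^2/M)$. In that case $\Phi$ increases by at most $1$.

Now fix a pair $e$ with an endpoint $v_0\notin W$. Define
$$\psi=\frac{\mathbf 1[T_e=y]}{\Pr_{\rm unif}[T_e=y]}-1,\qquad\text{so that}\qquad\beta'_v:=\mathbb E_{\pi'}b_v=\frac{\mathbb E_\pi[b_v(1+\psi)]}{1+\mathbb E_\pi\psi}.$$
The function $\psi$ is $\phi_e$ times a constant of absolute value at most $q$. All its characters involve $v_0$. A bounded function of at most three labels has $O(1)$ Fourier coefficients, each of size $O(1)$. Hence $|\mathbb E_\pi\psi|=O(\eta)\le1/2$.

*Scored vertices $v\ne v_0$.* We have
$$\beta'_v-\beta_v=\frac{\mathbb E_\pi[(b_v-\beta_v)\psi]}{1+\mathbb E_\pi\psi}.$$
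The function $(b_v-\beta_v)\psi$ depends on at most three labels. All its characters involve $v_0$, since $b_v$ does not depend on $x_{v_0}$. Therefore $|\beta'_v-\beta_v|=O(\eta)\le1/\lambda$.

Averaging over $y$ gives $\mathbb E_y\beta'_v=\beta_v$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, we get
$$\mathbb E_y\exp(\lambda(\beta'_v-\beta_v))\le1+O(\lambda^2)\,\big(\mathbb E_\pi[(b_v-\beta_v)\phi_e]\big)^2. \tag{6}$$

*The vertex $v_0$.* Suppose $v_0$ has a score. Averaging $b_{v_0}(1+\psi)$ over a uniform $x_{v_0}$ deletes exactly the characters that involve $v_0$. It thus changes the expectation under $\pi$ by $O(\eta)$. The averaged function is the corresponding conditional expectation in (5). As $O(\eta)\le1/\lambda\le\delta$, we obtain:

- if $v_0$ is a user, then $\beta'_{v_0}+2\delta\le(\rho+4\delta)-\delta$;
- if $v_0$ is a product and $u$ is the other endpoint, then $\beta'_{v_0}\le(\beta_u+2\delta)-\delta$.

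In both cases, the term of $v_0$ in $Z(\pi')$ is at most $\exp(-\lambda\delta)Z(\pi)=(mn)^{-2}Z(\pi)$.

*Combining the terms.* Let $\mu_v$ be the fraction of $Z(\pi)$ contributed by $v$, so that $\sum_v\mu_v\le1$. From $\ln t\le t-1$, the bound (6) and $\lambda\ge1$,
$$\mathbb E_y\Phi(\pi')-\Phi(\pi)\le(mn)^{-2}+O(\lambda)\sum_v\mu_v\big(\mathbb E_\pi[(b_v-\beta_v)\phi_e]\big)^2 .$$
The weights $\mu_v$ do not depend on $e$. By Lemma 7.2(ii), the last term averages to $O(\lambda\Delta^2/M)$ over $e$. ∎

*Proof of Theorem 7.1.* Let $\pi_t$ be the distribution of $x$ given the memory state after $t$ ratings of the stream. The state at time $0$ depends only on the labels of products in $H$. Under $\pi_0$ we therefore have $\beta_u=\rho$ for all users and $\beta_j=1/q\le\rho$ for all $j\notin H$. It follows that
$$\Phi(\pi_0)\le\rho+4\delta+\ln(m+n)/\lambda\le\rho+5\delta .$$

Let $\Delta=S\ln2+2\ln(mn)$. At any time, the states of probability below $\exp(-\Delta)$ have total probability at most $(mn)^{-2}$. For every other state, $\pi_t$ is $\Delta$-flat by Bayes' rule.

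Let $\pi'_t$ be the distribution of $x$ given both the state at time $t$ and the next rating. The next state is a function of these two, so $\pi_{t+1}$ is the conditional average of $\pi'_t$ given that state. By convexity, $\mathbb E\Phi(\pi_{t+1})\le\mathbb E\Phi(\pi'_t)$. We apply Lemma 7.3 to the flat states and the trivial bound $1$ to the others:
$$\mathbb E\Phi(\pi_{t+1})\le\mathbb E\Phi(\pi_t)+2(mn)^{-2}+O(\lambda^4\Delta^2/M).$$

The output $j$ is determined by the final state. Given that state, it succeeds with probability $\beta_j\le\Phi(\pi_N)$ if $j\notin H$, and with probability zero otherwise. Summing the last inequality over $t$ proves the theorem. ∎

### 7.4 The separation

**Corollary 7.4.** Fix $\delta\in(0,1/4)$ and $p\in(0,1/2]$. There are constants $k=O(\delta^{-2})$, $q$ and $C$ such that the following holds for all large $n$ and all $N\ge Cn$. Consider the $n\times n$ Boolean matrices of rank at most $k$ with between $n/(2q)$ and $2n/q$ ones in each row.

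i. A quantum algorithm with $O(\log n)$ qubits succeeds on every such matrix with probability at least $1-\delta$.

ii. A classical algorithm with $S$ bits that succeeds on every such matrix with probability at least $\delta$ satisfies
$$S+\log n=\Omega\!\left(\frac n{\sqrt N\log^2n}\right).$$

The same holds with $k=3$ and $q=2$ if the probability in (ii) is replaced by $3/4+\delta$.

*Proof.* Let $r=q$ be the least power of two that is at least $4/\delta$, and let $k=r(q-1)+1$. Then $\rho\le\delta/2$.

The matrices in question are $(k,\epsilon,n/q)$-admissible for every $\epsilon$. Part (i) is Theorem 6.1 with a small constant $\epsilon$ and $C=2qD$.

The random matrix of Section 7.1 has at most $rq$ distinct rows, each with a binomial number of ones of mean $n/q$. It thus belongs to the class with probability $1-o(1)$. Part (ii) follows from Theorem 7.1 with $\delta/20$ in place of $\delta$. For the last claim take $r=q=2$, which gives $\rho=3/4$. ∎

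## Appendix A. A matching classical algorithm

The algorithm below finds short paths through collisions, in the spirit of [GR99].

**Theorem A.1.** Fix $k$, numbers $\epsilon,p\in(0,1/2]$ and $\alpha,c\in(0,1)$. Let $m=n$, $L\ge\alpha n$ and $n^{1+c}\le N\le n^2$. There is a classical algorithm with $O((n/\sqrt N)\log n)$ bits that succeeds on every $(k,\epsilon,L)$-admissible matrix with probability $1-O(\epsilon^2)-o(1)$. The constant in $O(\epsilon^2)$ is absolute. The constant in the memory bound depends on the fixed parameters.

*Proof.* **A polynomial filter.** Let $\ell_0=\lceil2/c\rceil$, and define
$$f(x)=1-(1-x^{\ell_0})^K,\qquad X=Tf(T^tT/n^2).$$
Choose the constant $K$ so that $x(1-x^{\ell_0})^{2K}\le\epsilon^2\alpha/k$ on $[0,1]$. Splitting the singular values at $k$ gives
$$\|T-X\|_F^2\le\epsilon^2\alpha n^2+\epsilon^2\|T\|_F^2\le3\epsilon^2nL .$$
The entry $X_{ij}$ is a fixed linear combination, over $\ell_0\le\ell\le K\ell_0$, of the averages
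$$\mathbb E\big[T_{u_1j}T_{u_1j_1}T_{u_2j_1}\cdots T_{u_\ell j_\ell}T_{ij_\ell}\big],$$
where $u_1,j_1,\dots,u_\ell,j_\ell$ are independent and uniform.

At the start, we draw $J=\lceil(16/\alpha)\ln(1/\epsilon)\rceil$ independent uniform candidate products, and we record which of them occur in the history. Given a constant number of independent uniform paths for each candidate and each $\ell$, we can estimate all the candidates' entries $X_{ij}$ within $1/4$, with probability $1-\epsilon^2$.

**Finding the paths.** Divide the stream into a constant number $F$ of equal phases, and assign $2\ell$ consecutive phases to each required path. Let $a=\lceil Cn/\sqrt N\rceil$ for a large constant $C$. For each path, store a uniform subset of $a$ ratings from the history by reservoir sampling.

Start with $A_0=\{j\}$. In phase $s\le2\ell-1$, take the first $\min\{a,\lceil n^{c/2}\rceil|A_{s-1}|\}$ ratings that touch $A_{s-1}$, and let $A_s$ consist of their other endpoints. With each endpoint, keep the product of the ratings along its path from $j$.

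A phase contains $\Omega(n^c|A_{s-1}|)$ such ratings in expectation, so there are enough with probability $1-o(1)$. All stored vertices are distinct with probability $1-O(a^2/n)=1-o(1)$. By the choice of $\ell_0$, we then have $|A_{2\ell-1}|=a$.

In the last phase, complete the path with the first rating that joins $A_{2\ell-1}$ to one of its stored history products. No such rating occurs with probability $\exp(-\Omega(C^2/F))$. For large $C$, all paths are therefore found with probability at least $1-\epsilon^2-o(1)$. The memory used is $O(a\log n)$.

The selection of paths ignores the values of the ratings. Its distribution is invariant under permutations of the products and of the users other than $i$. Conditioned on the events above, the selected vertices thus form a uniform tuple of distinct vertices. There are only constantly many, so this tuple is within $o(1)$ in total variation of independent uniform vertices.

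**The recommendation.** Output the first candidate outside $H$ whose estimate exceeds $1/2$. Call a product $j$ *misjudged* if $|X_{ij}-T_{ij}|\ge1/4$. On average over $i$, at most $48\epsilon^2L$ products are misjudged. With probability $1-o(1)$, at least $L/8$ products are good and unrated.

If all estimates are accurate, the algorithm can fail in two ways. First, no candidate may be good and unrated, which has probability at most $(1-\alpha/8)^J\le\epsilon^2$. Second, a misjudged candidate may occur no later than the first good unrated one. The probability of this is at most the number of misjudged products divided by $L/8$, which is $O(\epsilon^2)$ on average. ∎

If the history came after the stream, collisions would be unnecessary. The algorithm could follow a constant number of single paths and look up their endpoints in the history, where each appears with probability $p$. With the same fixed parameters, this takes $O(n)$ ratings and $O(\log n)$ bits. The order in Definition 3.2 is therefore needed for a separation at constant rank and density.
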